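\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[noadjust]{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\D{\mathbf{D}}\def\F{\mathbf{F}}
\def\G{\mathbf{G}}\def\bH{\mathbf{H}}\def\I{\mathbf{I}}\def\K{\mathbf{K}}
\def\bL{\mathbf{L}}\def\M{\mathbf{M}}\def\Q{\mathbf{Q}}\def\W{\mathbf{W}}
\def\bb{\boldsymbol{b}}\def\bc{\boldsymbol{c}}\def\be{\boldsymbol{e}}
\def\bq{\boldsymbol{q}}\def\br{\boldsymbol{r}}\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}\def\bw{\boldsymbol{w}}\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}\def\bz{\boldsymbol{z}}\def\ZE{\mathbf{0}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
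\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Existence of Fixed Points for Plug-and-Play Algorithms with Unfrozen Nonlocal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) algorithms reconstruct an image by alternating a data-fidelity step with a denoiser. For nonlocal means (NLM), convergence is known when the weights are frozen and the algorithm is run in an inner product induced by those weights. The actual NLM filter, however, takes its weights from its input. We ask whether PnP with this nonlinear filter has a fixed point at all, and find that the answer depends on the inner product. In the denoiser-induced inner product, a fixed point exists for every bandwidth, every regularization strength and a broad class of convex data-fidelity terms, with no rank condition on the forward operator. In the Euclidean inner product, there is an open set of deblurring observations for which no fixed point exists, and PnP-ISTA and PnP-ADMM diverge to infinity from every initialization. Existence also fails for every other constant inner product, and for every analytic function of the normalization matrix except its multiples. For a five-point blur, we exhibit observations on which the Euclidean algorithms always diverge while the denoiser-induced ones always converge, with weights that are never frozen. Finally, for smooth models, we show that a fixed point can be reached by continuation from almost any frozen guide.
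\end{abstract}

\section{Introduction}

Deblurring, superresolution and tomography all ask for an image $\bx\in\R^n$ given measurements $\by$ that do not determine it. The classical approach is to solve
\begin{equation}
\label{eq:opt}
\min_{\bx\in\R^n}\ f(\bx)+g(\bx),
\end{equation}
where $f$ measures disagreement with the data and $g$ is a regularizer. A typical choice is
\begin{equation}
\label{eq:ls}
f(\bx)=\tfrac12\norm{\A\bx-\by}^2,
\end{equation}
with $\A$ the forward operator. Plug-and-play (PnP) methods \cite{venkat,sreehari} dispense with $g$. They run an algorithm for \eqref{eq:opt}, such as ISTA or ADMM, and call a denoiser wherever the proximal operator of $g$ is needed. One of the first denoisers used in this way was nonlocal means (NLM) \cite{buades}.

\subsection{Motivation}

NLM multiplies its input by $\W=\D^{-1}\K$, where $\K$ holds the patch similarities of a guide image and the diagonal matrix $\D$ holds the row sums of $\K$. Nair, Gavaskar and Chaudhury \cite{nair} showed that, for a fixed guide, $\W$ is a proximal operator in the inner product $\bx^\top\D\bz$. They deduced that PnP-ISTA and PnP-ADMM, run in this inner product, converge to a minimizer of a convex objective. In their experiments the guide is frozen after five iterations, and the new inner product gives about the same image quality as the Euclidean one. It could therefore be taken for a device of the linear analysis.

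In NLM proper, the guide is the input itself. The filter is then nonlinear and the objective of \cite{nair} changes at every iteration. Before one can discuss convergence, there is a more basic question. \emph{If the weights are never frozen, does PnP have a fixed point, and does the inner product matter for this?}

The difficulty lies in the null space of $\A$. Only the denoiser controls the image in these directions, and its Gaussian weights become arbitrarily small as the image grows. So there is no evident bounded set on which to apply a fixed-point theorem.

\subsection{Prior work}

The convergence theory of PnP with kernel filters concerns fixed weights. The denoiser-induced inner product was introduced in \cite{nair,gavaskar21}, and linear rates were obtained in \cite{sinha}. In the Euclidean inner product, convergence for small step sizes was proved in \cite{gavaskar20,banerjee}, and a linear denoiser for which PnP-ADMM fails was given in \cite{gavaskar21}. Recent learned kernel filters are also frozen after a warm-up \cite{mukherjee}.

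For nonlinear denoisers, PnP fixed points are interpreted as consensus equilibria \cite{buzzard}. Their existence is often a hypothesis \cite{sun,reehorst}. It can be proved when the iteration is a contraction \cite{ryu}, or when the denoiser derives from a potential and the resulting objective is coercive \cite{hurault,pritchard}. Neither route is available in general for NLM, which can be expansive \cite{chan} and has a non-symmetric Jacobian \cite{reehorst}. The analysis in \cite{chan} allows expansive denoisers, but uses a schedule that can drive their strength to zero. Nonlocal models with adaptive weights \cite{peyre,arias} minimize a joint energy in the image and the weights, and their equations differ from those of PnP. The closest existence result we know is that of Pourya \emph{et al.} \cite{pourya}, who apply a fixed-point theorem to an adaptively weighted least-squares scheme. Their weights have a positive lower bound, which NLM weights do not.

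\subsection{Contribution}

We answer the above question for the unmodified NLM filter.
\begin{enumerate}
\item In the denoiser-induced inner product, a fixed point always exists (Theorem~\ref{thm:exist}). We need no Lipschitz bound on the denoiser, no floor on the weights and no strong convexity.
\item Existence fails for the Euclidean inner product, for every other constant one, and for every analytic function of $\D$ that is not a multiple of $\D$ (Theorem~\ref{thm:none}). This happens for ordinary motion blur.
\item On such observations, standard PnP-ISTA and PnP-ADMM diverge to infinity from every initialization. If the null space is one-dimensional, changing only the inner product makes them converge from every initialization (Theorem~\ref{thm:dyn}).
\item For smooth models, the reconstructions of \cite{nair} are bounded uniformly in the guide, the bandwidth and the regularization strength. Almost every guide is joined to a fixed point by a smooth path (Theorem~\ref{thm:path}).
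\end{enumerate}

Two of our tools are classical. One is the weight-independent bound on weighted least-squares solutions, which goes back to Dikin \cite{stewart,todd,bental,forsgren}. The other is the homotopy method of Chow, Mallet-Paret and Yorke \cite{chow}.

\subsection{Organization}

Section~\ref{sec:prelim} defines the filter and the algorithms. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} applies them to specific imaging models. We conclude in Section~\ref{sec:conc}. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

Images are indexed by $\Omega=\{0,\dots,m-1\}^2$, and $n=m^2$. The value of $\bu$ at pixel $s$ is $u_s$, and $\be$ is the all-ones image. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\Nul(\A)$ for the null space of $\A$. The gradient $\nabla f$ and the subdifferential $\partial f$ are always Euclidean. A sum over $\{s,t\}$ runs over unordered pairs of distinct pixels.

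\subsection{Basic Definitions}

Fix a bandwidth $h>0$, an integer patch radius $p\geqslant0$ and an integer search radius $N\geqslant2$. Let $\mathcal P=\{-p,\dots,p\}^2$. The distance between the patches of $\bv$ at $s$ and $t$ is
\begin{equation*}
\Delta_{st}(\bv)=\Big(\sum_{i\in\mathcal P}(v_{s+i}-v_{t+i})^2\Big)^{1/2},
\end{equation*}
where subscripts are read modulo $m$. As in \cite{nair}, the kernel matrix of the guide $\bv$ has entries
\begin{equation*}
K_{st}(\bv)=\Lambda(s-t)\exp\big(-\Delta_{st}(\bv)^2/h^2\big).
\end{equation*}
Here $s-t$ is computed in $\mathbb Z^2$, and $\Lambda$ is the hat window $\Lambda(i)=\prod_{j=1}^2\max(0,1-|i_j|/N)$. Put
\begin{equation*}
d_s=\sum_tK_{st},\qquad \D=\mathrm{diag}(d_s),\qquad \bL=\D-\K,
\end{equation*}
and $\W=\D^{-1}\K$. All of these depend analytically on the guide. The matrix $\K$ is symmetric, nonnegative and irreducible, so $\bL$ is positive semidefinite with $\Nul(\bL)=\mathrm{span}(\be)$.

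\begin{definition}
The unfrozen NLM filter is $\NL(\bu)=\W(\bu)\bu$. Its residual is
\begin{equation*}
\br(\bu)=\bu-\NL(\bu)=\D(\bu)^{-1}\bL(\bu)\bu.
\end{equation*}
\end{definition}

We have $K_{ss}=1$, $\sum_i\Lambda(i)=N^2$, $|u_s-u_t|\leqslant\Delta_{st}(\bu)$ and $\Delta e^{-\Delta^2/h^2}\leqslant h$. Hence, for every $\bu$,
\begin{equation}
\label{eq:bounded}
1\leqslant d_s(\bu)\leqslant N^2,\qquad \norm{\br(\bu)}_\infty\leqslant N^2h.
\end{equation}
Thus NLM is a bounded denoiser in the sense of \cite{chan}.

\subsection{Algorithms}

A \emph{scaling} is a continuous map $\bH$ from $\R^n$ to the symmetric positive definite matrices. It specifies the inner product $\bx^\top\bH(\bu)\bz$ to be used when the input of the denoiser is $\bu$. Let $\rho>0$, $\bx_k=\NL(\bu_k)$ and $\bH_k=\bH(\bu_k)$. PnP-ISTA is the iteration
\begin{equation}
\label{eq:ista}
\bu_{k+1}=\bx_k-\rho^{-1}\bH_k^{-1}\nabla f(\bx_k).
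\end{equation}
PnP-ADMM, in the one-variable form used in \cite{nair}, is
\begin{equation}
\label{eq:admm}
\bu_{k+1}=\bu_k-\bx_k+\prox^{\bH_k}(2\bx_k-\bu_k),
\end{equation}
where
\begin{equation*}
\prox^{\bH}(\bz)=\argmin_{\bx}\ f(\bx)+\frac\rho2(\bx-\bz)^\top\bH(\bx-\bz).
\end{equation*}
The choice $\bH=\I$ gives standard PnP. The choice $\bH=\D$ gives the algorithms of \cite{nair} without freezing. For closed, proper and convex $f$ (differentiable, in the case of ISTA), the fixed points of both iterations are described by the same condition.

\begin{definition}
An image $\bu$ is an \emph{$\bH$-equilibrium} if
\begin{equation}
\label{eq:equil}
\ZE\in\partial f\big(\NL(\bu)\big)+\rho\,\bH(\bu)\br(\bu).
\end{equation}
The corresponding reconstruction is $\NL(\bu)$.
\end{definition}

\section{Fixed-Point Analysis}
\label{sec:main}

We take up the following points in order:
\begin{itemize}
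\item existence of equilibria for $\bH=\D$;
\item non-existence for other scalings, and its effect on the iterates;
\item the relation between equilibria and frozen reconstructions.
\end{itemize}
We begin with the class of data-fidelity terms.

\begin{definition}
A proper function $f:\R^n\to\R\cup\{\infty\}$ is \emph{admissible} if $f(\bx)=\varphi(\A\bx)$ on a polyhedron $\{\bx:\B\bx\leqslant\bc\}$ and $f=\infty$ outside it, where $\A\be\neq\ZE$ and $\varphi$ is an extended-real-valued closed convex function with bounded sublevel sets. The polyhedron may be all of $\R^n$.
\end{definition}

The only requirement on $\A$ is that it does not annihilate constant images.

\begin{theorem}
\label{thm:exist}
Let $f$ be admissible. For all $\rho,h>0$, the set of $\D$-equilibria is nonempty and compact.
\end{theorem}

The proof uses only that $\K(\bv)$ is continuous, bounded, symmetric, nonnegative and irreducible, and that $\br$ is bounded. It therefore also covers the bilateral filter and NLM with a box window. For the latter, $\K$ can be indefinite, so that the frozen theory of \cite{nair} does not apply.

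To see why the scaling matters, let $f$ be as in \eqref{eq:ls} and $\bw\in\Nul(\A)$. Then \eqref{eq:equil} forces $\bw^\top\bH\br=0$. For $\bH=\D$ and $\bH=\I$, this quantity is
\begin{align}
\bw^\top\D\br&=\sum_{\{s,t\}}K_{st}(u_s-u_t)(w_s-w_t),\label{eq:forceD}\\
\bw^\top\br&=\sum_{\{s,t\}}K_{st}(u_s-u_t)\Big(\frac{w_s}{d_s}-\frac{w_t}{d_t}\Big).\label{eq:forceI}
\end{align}
Suppose that $\bw$ is periodic, and add a large multiple of it to $\bu$. Pairs with $w_s\neq w_t$ oppose this change, but their weights tend to zero. The weights between pixels a whole number of periods apart do not change. These pairs contribute nothing to \eqref{eq:forceD}. They do contribute to \eqref{eq:forceI} when $d_s\neq d_t$, which reflects the known fact that a row-normalized filter does not preserve the mean \cite{milanfar}. We will make this contribution dominate for every choice of the null-space component.

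\begin{definition}
\label{def:per}
The operator $\A$ has a \emph{periodic null space} if $\A\be\neq\ZE$, $\Nul(\A)\neq\{\ZE\}$, and there is an integer $\ell$ with
\begin{equation}
\label{eq:sizes}
1\leqslant\ell\leqslant p,\qquad N\geqslant2p+2+\ell,\qquad m\geqslant3N,
\end{equation}
such that $w_{s+(0,\ell)}=w_s$ for all $\bw\in\Nul(\A)$ and $s\in\Omega$.
\end{definition}

For instance, $7\times7$ patches and a $21\times21$ window ($p=3$, $N=11$) allow any $\ell\leqslant3$.

\begin{theorem}
\label{thm:none}
Let $f$ be given by \eqref{eq:ls}, where $\A$ has a periodic null space. Suppose that either
\begin{enumerate}[(a)]
\item $\bH$ is a constant positive definite matrix, or
\item $\bH=\psi(\D)$, where $\psi$ is positive and real-analytic on $(0,\infty)$ and $\psi(d)/d$ is not constant.
\end{enumerate}
Then, for all $\rho,h,\nu>0$, there is an image $\bb$ such that no $\bH$-equilibrium exists for any $\by$ with $\norm{\by-\A\bb}\leqslant\nu$.
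\end{theorem}

For $\bH=\I$, the ground truth $\bb$ is easy to describe after rescaling the intensities. Take almost any image in which three suitably placed patches coincide. For all sufficiently small $h$, it is enough to change two pixels by $O(h)$, and the conclusion survives noise of size $O(h)$. Confining the reconstruction to a box does not remove the problem. However large the box is, any equilibrium must then have a saturated pixel, since it would otherwise solve the unconstrained equation.

Theorems~\ref{thm:exist} and~\ref{thm:none} single out the inner product of \cite{nair}.

\begin{corollary}
\label{cor:iff}
Let $p\geqslant1$, $N\geqslant2p+3$, $m\geqslant3N$ and $\rho,h>0$. Let $\psi$ be positive and real-analytic on $(0,\infty)$. A $\psi(\D)$-equilibrium exists for every admissible $f$ if and only if $\psi(d)=cd$ for some $c>0$.
\end{corollary}

Indeed, $c$ can be absorbed in $\rho$. For the converse, take $\ell=1$ and any $\A$ whose null space is spanned by the indicator of one image row. In particular, among the powers $\D^\alpha$, only $\alpha=1$ guarantees a fixed point.

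Without a fixed point, the iterates cannot converge. The next result says what they do instead, and shows that the scaling $\D$ can restore convergence on the same data.

\begin{theorem}
\label{thm:dyn}
Let $f$ be given by \eqref{eq:ls}, where $\A$ has a periodic null space. Consider PnP-ISTA with $\rho>\norm{\A}^2/2$, or PnP-ADMM with $\rho>0$. For all $h,\nu>0$, there is an image $\bb$ such that the following hold for every $\by$ with $\norm{\by-\A\bb}\leqslant\nu$ and every $\bu_0\in\R^n$.
\begin{enumerate}[(a)]
\item If $\bH=\I$, then $\liminf_{k\to\infty}\norm{\bx_k}/k>0$.
\item If $\bH=\D$ and $\dim\Nul(\A)=1$, then $(\bu_k)$ converges to a $\D$-equilibrium.
\end{enumerate}
\end{theorem}

We now relate equilibria to frozen reconstructions. It is shown in \cite[Sec.~III]{nair} that $\K(\bv)$ is positive definite for every guide $\bv$. Define
\begin{equation*}
g_{\bv}(\bx)=\tfrac12\bx^\top\M(\bv)\bx,\qquad \M=\D\K^{-1}\D-\D.
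\end{equation*}
It is also shown there that, if $f$ is real-valued and convex and $f+\rho g_{\bv}$ has a minimizer, then PnP-ADMM with the fixed matrices $\W(\bv)$ and $\D(\bv)$ converges to one. When the minimizer is unique, we call it $X(\bv)$ and set
\begin{equation*}
U(\bv)=\W(\bv)^{-1}X(\bv).
\end{equation*}
Thus $X(\bv)$ and $U(\bv)$ are the limiting output and input of the frozen denoiser.

\begin{theorem}
\label{thm:path}
Let $f(\bx)=\varphi(\A\bx)$ be admissible, with $\varphi$ real-valued and real-analytic and $\nabla^2\varphi$ positive definite everywhere. Then $X$ and $U$ are well defined, and the $\D$-equilibria are exactly the fixed points of $U$. Moreover:
\begin{enumerate}[(a)]
\item $\norm{X(\bv)}_\infty\leqslant\norm{U(\bv)}_\infty\leqslant C_0$, where $C_0$ does not depend on $\bv$, $\rho$, $h$ or $p$.
\item If $h$ is large enough, the $\D$-equilibrium is unique, and $\bv_{k+1}=U(\bv_k)$ converges to it linearly from every $\bv_0$.
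\item For every $h$ and almost every $\bv_0$, the solutions $(\bv,\mu)$ of
\begin{equation}
\label{eq:homotopy}
\bv=(1-\mu)\bv_0+\mu\,U(\bv),\qquad 0\leqslant\mu<1,
\end{equation}
that are connected to $(\bv_0,0)$ form a smooth curve without branch points. Along it, $\mu$ tends to $1$ and $\bv$ converges to a $\D$-equilibrium.
\end{enumerate}
\end{theorem}

So an equilibrium $\bu$ retains a variational meaning: $\NL(\bu)$ minimizes the convex objective $f+\rho g_{\bu}$ defined by its own weights. By (a), solving the frozen problem and refreshing the guide can be repeated indefinitely without blow-up.

These results have limits. We do not claim that \eqref{eq:ista} and \eqref{eq:admm} converge for all data when $\bH=\D$. We give no bound on the length of the path in Theorem~\ref{thm:path}(c), and $C_0$ may be large. The growth rate that our proof gives in Theorem~\ref{thm:dyn}(a) is very small. That theorem concerns the limit, and is compatible with good behavior over a practical number of iterations.

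\section{Examples}
\label{sec:ex}

\subsection{Superresolution, despeckling and Poisson data}

In superresolution, $f$ is given by \eqref{eq:ls}, with $\A$ a normalized blur followed by decimation. In despeckling, $f(\bx)$ is a positive multiple of $\sum_s(x_s+e^{y_s-x_s})$. These are the two models tested in \cite{nair}, and Theorems~\ref{thm:exist} and~\ref{thm:path} apply to both.

Theorem~\ref{thm:exist} also applies to the Poisson likelihood $\varphi(\bz)=\sum_j(z_j-y_j\log z_j)$, $\bz\geqslant\ZE$, with the constraint $\bx\geqslant\ZE$, provided $\A$ is nonnegative and has no zero row.

\subsection{Deblurring}

Let $\A$ be the circular motion blur that averages $\ell\geqslant2$ consecutive pixels in a row, where $\ell$ divides $m$. Its null space consists of the images whose rows are $\ell$-periodic with zero mean. Under \eqref{eq:sizes}, Theorems~\ref{thm:none} and~\ref{thm:dyn}(a) apply. Standard PnP then produces stripes of unbounded amplitude, although a $\D$-equilibrium exists.

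This divergence cannot be detected with frozen weights. Take $\ell=2$ and $\rho>1/2$. Each row of $\G=\I-\rho^{-1}\A^\top\A$ has the diagonal entry $1-1/(2\rho)$ and two entries $-1/(4\rho)$, so its absolute values sum to one. For any guide, $\W$ is stochastic, and each diagonal entry of $\W\G$ is a sum with terms of both signs. Hence $\norm{\W\G}_\infty<1$. Standard PnP-ISTA thus converges if the weights are frozen at any iteration, and diverges if they are never frozen.

Next, let $m$ be even and let $\A$ be circular convolution with
\begin{equation*}
\frac18\begin{pmatrix}0&1&0\\1&4&1\\0&1&0\end{pmatrix}.
\end{equation*}
The transfer function $(2+\cos\xi_1+\cos\xi_2)/4$ vanishes only at $(\pi,\pi)$, so $\Nul(\A)$ is spanned by the checkerboard. If \eqref{eq:sizes} holds with $\ell=2$, both parts of Theorem~\ref{thm:dyn} apply. The same data and the same nonlinear denoiser then give global divergence for $\bH=\I$ and global convergence for $\bH=\D$.

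\section{Conclusion}
\label{sec:conc}

The denoiser-induced inner product was introduced to analyze NLM with frozen weights. We showed that it also decides whether the unfrozen problem has a solution. With it, a fixed point exists for every admissible data-fidelity. With the Euclidean inner product, the customary assumption that a fixed point exists is false even for motion deblurring. Our counterexamples need a periodic null space, and we do not know whether standard PnP with NLM always has a fixed point for superresolution.

\section{Appendix}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:exist}}

The following lemma is a form of the classical bound in \cite{stewart,todd,bental,forsgren}. We include a short proof.

\begin{lemma}
\label{lem:chi}
Let $\A\be\neq\ZE$. There is a constant $\chi(\A)$ with the following property. Let $\K$ be any symmetric, nonnegative and irreducible matrix, and let $\bL=\mathrm{diag}(\K\be)-\K$. If $\bw^\top\bL\bu=0$ for all $\bw\in\Nul(\A)$, then
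\begin{equation*}
\norm{\bu}_\infty\leqslant\chi(\A)\norm{\A\bu}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Each partition of $\Omega$ defines the subspace of images that are constant on its blocks. Consider those subspaces on which $\A$ is injective. There are finitely many, so $\norm{\bz}_\infty\leqslant\chi(\A)\norm{\A\bz}$ holds on all of them for some constant $\chi(\A)$.

Let $\mathcal Z$ be the polyhedron of all $\bz$ such that $\A\bz=\A\bu$, and $z_s\geqslant z_t$ whenever $u_s\geqslant u_t$. It contains $\bu$. Let $\bw$ be a recession direction of $\mathcal Z$. Then $\A\bw=\ZE$, and $w_s\geqslant w_t$ whenever $u_s\geqslant u_t$. In particular, $u_s=u_t$ implies $w_s=w_t$. Moreover, all terms in
\begin{equation*}
0=\bw^\top\bL\bu=\sum_{\{s,t\}}K_{st}(u_s-u_t)(w_s-w_t)
\end{equation*}
are nonnegative, and hence zero. So $w_s=w_t$ whenever $K_{st}>0$. By irreducibility $\bw$ is constant, and $\A\be\neq\ZE$ gives $\bw=\ZE$. Thus $\mathcal Z$ is bounded, and $\bu$ is a convex combination of its vertices.

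Let $\bz$ be a vertex. If $\bw\in\Nul(\A)$ is constant on the level sets of $\bz$, then $\bz\pm\epsilon\bw\in\mathcal Z$ for small $\epsilon>0$, so $\bw=\ZE$. Hence $\bz$ lies in one of the subspaces considered above, and $\norm{\bz}_\infty\leqslant\chi(\A)\norm{\A\bu}$. The bound passes to convex combinations.
\end{IEEEproof}

We use Kakutani's theorem \cite{kakutani}: if $S$ has a closed graph and assigns to each point of a nonempty compact convex set a nonempty convex subset of that set, then $\bu\in S(\bu)$ for some $\bu$.

For $\bv\in\R^n$, let $S(\bv)$ be the set of minimizers of the closed convex function
\begin{equation*}
J_{\bv}(\bu)=f\big(\bu-\br(\bv)\big)+\frac\rho2\,\bu^\top\bL(\bv)\bu.
\end{equation*}
Equivalently,
\begin{equation}
\label{eq:S}
\bu\in S(\bv)\iff-\rho\bL(\bv)\bu\in\partial f\big(\bu-\br(\bv)\big).
\end{equation}
The graph of $\partial f$ is closed and $\bL,\br$ are continuous, so $S$ has a closed graph. Since $\bL(\bu)\bu=\D(\bu)\br(\bu)$, \eqref{eq:S} also shows that $\bu\in S(\bu)$ if and only if $\bu$ is a $\D$-equilibrium.

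Fix $\bx_0$ with $f(\bx_0)<\infty$. By \eqref{eq:bounded}, $J_{\bv}(\bx_0+\br(\bv))\leqslant c_1$, with $c_1$ independent of $\bv$. If $J_{\bv}(\bu)\leqslant c_1$, then $\varphi(\A\bu-\A\br(\bv))\leqslant c_1$, and so $\norm{\A\bu}\leqslant c_2$, with $c_2$ independent of $\bv$. Since $\varphi$ is bounded below, $\bu^\top\bL(\bv)\bu$ is also bounded on this sublevel set. As $\A^\top\A+\bL(\bv)$ is positive definite, the sublevel set is compact. Hence $S(\bv)$ is nonempty and convex.

It remains to bound $S(\bv)$ uniformly. Let $\bu\in S(\bv)$. Form $\A'$ by appending to $\A$ the rows of $\B$ whose constraints are active at $\bu-\br(\bv)$. Then $\norm{\A'\bu}\leqslant c_3$, with $c_3$ independent of $\bv$ and $\bu$. For $\bw\in\Nul(\A')$, the first term of $J_{\bv}(\bu+\epsilon\bw)$ is constant for small $|\epsilon|$. Minimality therefore gives $\bw^\top\bL(\bv)\bu=0$. By Lemma~\ref{lem:chi}, $\norm{\bu}_\infty\leqslant c_3\chi(\A')$.

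Only finitely many matrices $\A'$ can occur, so all the sets $S(\bv)$ lie in one cube. Kakutani's theorem on this cube gives an equilibrium. The set of equilibria is closed and lies in the cube, so it is compact.

\subsection{Proof of Theorem~\ref{thm:none}}

Let $\sigma$ be the smallest nonzero singular value of $\A$, and let $\Q=\A^\top\A$. Define the tube
\begin{equation*}
\mathcal T(\bb,C)=\{\bu:\norm{\A(\bu-\bb)}\leqslant C\}.
\end{equation*}
It is convex, and unbounded along $\Nul(\A)$. The main step is to construct a tube on which $\bw^\top\bH\br$ stays away from zero.

\begin{lemma}
\label{lem:drift}
Let $\A$ and $\bH$ be as in Theorem~\ref{thm:none}. Let $\bw\in\Nul(\A)$ be nonzero and let $C,a_0>0$. There exist $\bb\in\R^n$ and $\kappa>0$ such that every $\bu\in\mathcal T(\bb,C)$ satisfies
\begin{enumerate}[(i)]
\item $\bw^\top\bH(\bu)\br(\bu)\geqslant\kappa$;
\item $\Delta_{st}(\bu)\geqslant a_0$ whenever $s\neq t$ and $\Lambda(s-t)>0$.
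\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write $\bH=\bH_0\psi(\D)$, where $\psi\equiv1$ in case (a) and $\bH_0=\I$ in case (b). Put $\bq=\bH_0\bw\neq\ZE$ and $\theta(d)=\psi(d)/d$. In both cases $\theta$ is positive, analytic and not constant, so it is strictly monotone on some interval $[1,1+2\eta]$ with $\eta>0$. By the symmetry of $\K$,
\begin{equation}
\label{eq:force}
\bw^\top\bH\br=\sum_{\{s,t\}}K_{st}(u_s-u_t)\big(q_s\theta(d_s)-q_t\theta(d_t)\big).
\end{equation}
We will make all but two terms of this sum negligible.

\emph{Step 1: three pixels.} Let $\delta$ be the largest multiple of $\ell$ that is less than $N$. By \eqref{eq:sizes},
\begin{equation*}
2p+2\leqslant\delta<N\leqslant2\delta,\qquad 3\delta<m.
\end{equation*}
Since $3\delta<m$, every pixel belongs to a triple
\begin{equation*}
s_0,\qquad s_1=s_0-(0,\delta),\qquad s_2=s_0+(0,\delta)
\end{equation*}
that lies in $\Omega$ without wrapping around. Choose a triple on which $\bq$ is not identically zero. Then $\Lambda(s_0-s_j)=1-\delta/N>0$ for $j=1,2$, while $\Lambda(s_1-s_2)=0$. The three patches $s_j+\mathcal P$ are separated from each other by at least one column, also modulo $m$.

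\emph{Step 2: signs.} For $j=1,2$, define
\begin{equation*}
\Gamma_j(\omega_1,\omega_2)=q_{s_0}\theta(1+\omega_1+\omega_2)-q_{s_j}\theta(1+\omega_j).
\end{equation*}
If $q_{s_0}\neq q_{s_j}$, then $\Gamma_j(0,0)\neq0$, so $\Gamma_j$ has no zero on $(0,\eta]^2$ after we decrease $\eta$. If $q_{s_0}=q_{s_j}\neq0$, the same holds because $\theta$ is strictly monotone. Otherwise $q_{s_0}=q_{s_j}=0$ and $\Gamma_j\equiv0$, and this cannot happen for both $j$. Hence there are signs $\varsigma_1,\varsigma_2\in\{-1,1\}$ such that, on $(0,\eta]^2$,
\begin{equation}
\label{eq:signs}
\varsigma_j\Gamma_j=|\Gamma_j|,\qquad|\Gamma_1|+|\Gamma_2|>0.
\end{equation}

\emph{Step 3: a background that separates all other patches.} Call two pixels equivalent if they are equal, or if they occupy the same position in two of the three patches. Let $\mathcal V$ be the space of images that are constant on equivalence classes. Put $\tau=(0,\ell)$. Distinct equivalent pixels are at least $\delta>\ell$ columns apart modulo $m$, so no pixel is equivalent to its translate by $\tau$.

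For $s\neq t$, and $i$ such that $i,i+\tau\in\mathcal P$, consider the linear functional
\begin{equation*}
\Phi_{sti}(\bu)=(u_{s+i}-u_{t+i})-(u_{s+i+\tau}-u_{t+i+\tau}).
\end{equation*}
It vanishes on $\Nul(\A)$, and $|\Phi_{sti}(\bu)|\leqslant2\Delta_{st}(\bu)$.

Suppose that $\Phi_{sti}$ vanishes on $\mathcal V$ for every such $i$. Evaluating it on the indicator of the class of $s+i$ shows that $s+i$ is equivalent to $t+i$. In the same way, $s+i+\tau$ is equivalent to $t+i+\tau$. Since $\ell\leqslant p$, the offsets $i$ and $i+\tau$ together cover $\mathcal P$. So every pixel of the patches at $s$ and $t$ is equivalent to a different pixel, and therefore lies in one of the three patches. These are separated, so a patch contained in their union is one of them. Hence $s,t\in\{s_0,s_1,s_2\}$.

Call a pair $\{s,t\}$ \emph{ordinary} if it is not contained in the triple. We have shown that each ordinary pair has a functional $\Phi_{sti}$ that is not identically zero on $\mathcal V$. Choose $\bb^0\in\mathcal V$ outside the kernels of these finitely many functionals.

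\emph{Step 4: the image.} Put $C'=2C/\sigma$. Fix $a$ so large that $a-C'\geqslant a_0$ and $\exp(-(a-C')^2/h^2)\leqslant\eta$. With $\mathbf 1_s$ the indicator of pixel $s$, set
\begin{equation*}
\bb=R\,\bb^0-a\big(\varsigma_1\mathbf 1_{s_1}+\varsigma_2\mathbf 1_{s_2}\big),
\end{equation*}
where $R$ will be large. Every $\bu\in\mathcal T(\bb,C)$ has the form $\bu=\bb+\bw'+\bz$, with $\bw'\in\Nul(\A)$ and $\norm{\bz}\leqslant C/\sigma$.

The three patches of $\bb^0$ coincide. So do those of $\bw'$, because $\ell$ divides $\delta$. Therefore, for $j=1,2$, both $\Delta_{s_0s_j}(\bu)$ and $\varsigma_j(u_{s_0}-u_{s_j})$ lie in $[a-C',a+C']$. The weights $\omega_j=K_{s_0s_j}(\bu)$ thus lie in $[\omega_*,\eta]$, where
\begin{equation*}
\omega_*=(1-\delta/N)\exp\big(-(a+C')^2/h^2\big)
\end{equation*}
does not depend on $R$.

For an ordinary pair, $\Phi_{sti}(\bu)=R\,\Phi_{sti}(\bb^0)+O(1)$, because $\Phi_{sti}(\bw')=0$. So $\Delta_{st}(\bu)\to\infty$ as $R\to\infty$, uniformly on the tube. This proves (ii) for large $R$. It also shows that $K_{st}$ and $K_{st}|u_s-u_t|$ tend to zero uniformly for ordinary pairs. As $K_{s_1s_2}=0$, we get
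\begin{equation*}
d_{s_0}=1+\omega_1+\omega_2+o(1),\qquad d_{s_j}=1+\omega_j+o(1).
\end{equation*}
The function $\theta$ is bounded and uniformly continuous on compact subsets of $(0,\infty)$. Hence \eqref{eq:force} and \eqref{eq:signs} give, uniformly on the tube,
\begin{align*}
\bw^\top\bH\br&=\sum_{j=1}^2\omega_j(u_{s_0}-u_{s_j})\Gamma_j(\omega_1,\omega_2)+o(1)\\
&\geqslant\omega_*a_0\min_{[\omega_*,\eta]^2}\big(|\Gamma_1|+|\Gamma_2|\big)+o(1).
\end{align*}
The first term in the last line is positive and independent of $R$. Call it $2\kappa$. Then (i) holds for large $R$.
\end{IEEEproof}

We now prove the theorem. Fix a nonzero $\bw\in\Nul(\A)$. Let $\bb$ be any image, let $\norm{\by-\A\bb}\leqslant\nu$, and let $\bu$ be an $\bH$-equilibrium. Then \eqref{eq:equil} reads
\begin{equation}
\label{eq:apriori}
\Q(\bu-\bb)=\A^\top(\by-\A\bb)+\Q\br(\bu)-\rho\bH(\bu)\br(\bu).
\end{equation}
By \eqref{eq:bounded}, the right side is bounded by a constant independent of $\bb$, $\by$ and $\bu$. Since $\norm{\Q\bz}\geqslant\sigma\norm{\A\bz}$ for all $\bz$, we have $\bu\in\mathcal T(\bb,C)$ for some $C$ independent of $\bb$. Multiplying \eqref{eq:apriori} by $\bw^\top$ gives $\bw^\top\bH(\bu)\br(\bu)=0$. For the image $\bb$ that Lemma~\ref{lem:drift} supplies with this $C$, this contradicts (i).

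\subsection{Proof of Theorem~\ref{thm:dyn}}

Let $\bH$ be $\I$ or $\D$, and fix a unit vector $\bw\in\Nul(\A)$. For the moment, $\bb$ is arbitrary. With $\A^\dagger$ the pseudoinverse, put $\bar\bb=\bb+\A^\dagger(\by-\A\bb)$. Then $\nabla f(\bx)=\Q(\bx-\bar\bb)$ and $\norm{\A(\bar\bb-\bb)}\leqslant\nu$. Both algorithms have the form $\bu_{k+1}=T(\bu_k)$, with
\begin{equation}
\label{eq:T}
T(\bu)=\bar\bb+\G(\bu)(\bu-\bar\bb)-\F(\bu)\br(\bu),
\end{equation}
where
\begin{align*}
\G&=\I-\rho^{-1}\bH^{-1}\Q,&\F&=\G&&\text{(ISTA)},\\
\G&=(\I+\rho^{-1}\bH^{-1}\Q)^{-1},&\F&=2\G-\I&&\text{(ADMM)}.
\end{align*}
In either case $\G\bw=\bw$ and $\bw^\top\bH\G=\bw^\top\bH\F=\bw^\top\bH$. Hence
\begin{equation}
\label{eq:step}
\bw^\top\bH_k(\bu_{k+1}-\bu_k)=-\bw^\top\bH_k\br(\bu_k).
\end{equation}

We first show that every orbit is eventually confined to a tube. Let $\mathbf S=\rho^{-1}\A\bH^{-1}\A^\top$. Then $\A\G=(\I-\mathbf S)\A$ for ISTA, and $\A\G=(\I+\mathbf S)^{-1}\A$ for ADMM. By \eqref{eq:bounded}, the eigenvalues of the symmetric matrix $\mathbf S$ on the range of $\A$ lie in
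\begin{equation*}
\big[\sigma^2/(\rho N^2),\ \norm{\A}^2/\rho\big].
\end{equation*}
Let $\gamma$ be the maximum over this interval of $|1-\zeta|$ for ISTA, and of $(1+\zeta)^{-1}$ for ADMM. The assumption on $\rho$ gives $\gamma<1$. By \eqref{eq:bounded} and \eqref{eq:T},
\begin{equation*}
\norm{\A(\bu_{k+1}-\bar\bb)}\leqslant\gamma\norm{\A(\bu_k-\bar\bb)}+c,
\end{equation*}
where $c$ serves for both scalings and does not depend on $\bb$ or $\by$. So $\bu_k\in\mathcal T(\bb,C)$ for all large $k$, with $C=c/(1-\gamma)+\nu+1$.

Now take $\bb$ from Lemma~\ref{lem:drift}, applied to the scaling $\I$, this $C$, and a constant $a_0$ specified below. From here on, $k$ is large enough for the orbit to remain in the tube.

(a) By \eqref{eq:step} and Lemma~\ref{lem:drift}(i), $\bw^\top\bu_{k+1}\leqslant\bw^\top\bu_k-\kappa$. Since $\bu_k-\bx_k$ is bounded, $\liminf\norm{\bx_k}/k\geqslant\kappa$.

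(b) Let $\bH=\D$ and $\Nul(\A)=\mathrm{span}(\bw)$. Let $\G_0$ be the matrix $\G$ for the scaling $\I$. It is symmetric, fixes $\bw$, and has norm at most $\gamma$ on $\bw^\perp$. With $\boldsymbol\Pi$ the orthogonal projection onto $\bw^\perp$, we can write
\begin{align*}
T(\bu)&=\bar\bb+\G_0(\bu-\bar\bb)+E(\bu),\\
E(\bu)&=(\G(\bu)-\G_0)\boldsymbol\Pi(\bu-\bar\bb)-\F(\bu)\br(\bu).
\end{align*}
On the tube, $\norm{\boldsymbol\Pi(\bu-\bar\bb)}\leqslant(C+\nu)/\sigma$.

For $s\neq t$, the functions $K_{st}$ and $K_{st}(u_s-u_t)$, and their gradients, are bounded by a constant times $\Lambda(s-t)(1+\Delta_{st}^2)\exp(-\Delta_{st}^2/h^2)$. By Lemma~\ref{lem:drift}(ii), $\D-\I$, $\br$ and their first derivatives are therefore bounded on the tube by a quantity that is independent of $\bb$ and tends to zero as $a_0\to\infty$. The matrices $\G$ and $\F$ are smooth functions of $\D$. Put $\epsilon=(1-\gamma)/4$. Since the tube is convex, we can choose $a_0$, independently of $\bb$ and $\by$, so that $E$ is $\epsilon$-Lipschitz and $\norm{\D-\I}\leqslant\epsilon$ on the tube.

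Write $\bu_{k+1}-\bu_k=\alpha_k\bw+\bz_k$ with $\bz_k\perp\bw$. Subtracting consecutive updates gives
\begin{align*}
|\alpha_{k+1}-\alpha_k|&\leqslant\epsilon\big(|\alpha_k|+\norm{\bz_k}\big),\\
\norm{\bz_{k+1}}&\leqslant\gamma\norm{\bz_k}+\epsilon\big(|\alpha_k|+\norm{\bz_k}\big).
\end{align*}
Note that $\gamma+2\epsilon=1-2\epsilon$. We claim that the increments are summable.

If $|\alpha_k|<\norm{\bz_k}$ for all large $k$, then $\norm{\bz_{k+1}}\leqslant(1-2\epsilon)\norm{\bz_k}$, and the claim follows.

Otherwise, $\norm{\bz_k}\leqslant|\alpha_k|$ for some large $k$. If $\alpha_k=0$, the orbit is constant from then on. If not, replace $\bw$ by $-\bw$ if necessary, so that $\alpha_k>0$. This is allowed because Lemma~\ref{lem:drift}(i) is not used in this part. Then
\begin{equation*}
\alpha_{k+1}\geqslant(1-2\epsilon)\alpha_k\geqslant\norm{\bz_{k+1}}.
\end{equation*}
By induction, $\alpha_j>0$ and $\norm{\bz_j}\leqslant\alpha_j$ for all $j\geqslant k$. By \eqref{eq:step},
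\begin{equation}
\label{eq:inward}
-\bw^\top\D(\bu_j)\br(\bu_j)\geqslant(1-2\epsilon)\alpha_j>0.
\end{equation}
Suppose that $\sum_j\alpha_j=\infty$. Then $\bw^\top\bu_j\to\infty$, while $\boldsymbol\Pi\bu_j$ stays bounded. So, for large $j$, the image $\bu_j$ is larger at $s$ than at $t$ whenever $w_s>w_t$. Every term of \eqref{eq:forceD} is then nonnegative, which contradicts \eqref{eq:inward}. This proves the claim.

Thus $(\bu_k)$ converges. Since $T$ is continuous, the limit is a fixed point.

\subsection{Proof of Theorem~\ref{thm:path}}

Substituting $\D=\K+\bL$ gives
\begin{equation*}
\M=\bL+\bL\K^{-1}\bL\succeq\bL.
\end{equation*}
As in the proof of Theorem~\ref{thm:exist}, $f+\rho g_{\bv}$ therefore has compact sublevel sets. Its Hessian $\A^\top(\nabla^2\varphi)\A+\rho\M$ is positive definite. So $X(\bv)$ exists and is unique, and $X$ and $U$ are real-analytic by the implicit function theorem.

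If $\bx=\W\bu$, then $\D\bx=\K\bu$, and so
\begin{equation}
\label{eq:ident}
\M\bx=\D(\bu-\bx)=\bL\bu,\qquad\bu-\bx=\K^{-1}\bL\bx.
\end{equation}
Now $U(\bv)=\bv$ means that $\bx=\NL(\bv)$ satisfies $\nabla f(\bx)+\rho\M(\bv)\bx=\ZE$. By \eqref{eq:ident}, this is \eqref{eq:equil} with $\bH=\D$.

(a) Let $\lambda>0$ be the smallest eigenvalue of $\K(\ZE)=[\Lambda(s-t)]$. It depends only on $m$ and $N$. The matrix $\K(\bv)-\lambda\I$ is the entrywise product of $\K(\ZE)-\lambda\I$ and a Gaussian Gram matrix with unit diagonal. By the Schur product theorem, $\K(\bv)\succeq\lambda\I$. Hence $\M(\bv)\preceq(N^4/\lambda)\I$.

Let $\bx=X(\bv)$ and $\bu=U(\bv)$, and fix a minimizer $\bar\bx$ of $f$. Comparing the objective at $\bx$ with its value at $\ZE$ gives $f(\bx)\leqslant f(\ZE)$. This bounds $\norm{\A\bx}$ in terms of $f$ alone. Comparing it with the value at $\bar\bx$ gives $g_{\bv}(\bx)\leqslant g_{\bv}(\bar\bx)$. So, by \eqref{eq:ident},
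\begin{equation*}
\lambda\norm{\bu-\bx}^2\leqslant\bx^\top\bL\K^{-1}\bL\bx\leqslant\bx^\top\M\bx\leqslant\frac{N^4}{\lambda}\norm{\bar\bx}^2.
\end{equation*}
Thus $\norm{\A\bu}$ is bounded independently of $\bv$, $\rho$, $h$ and $p$. The optimality condition and \eqref{eq:ident} give $\rho\bL\bu=-\A^\top\nabla\varphi(\A\bx)$, which is orthogonal to $\Nul(\A)$. Lemma~\ref{lem:chi} now bounds $\norm{\bu}_\infty$. Finally, $\norm{\bx}_\infty\leqslant\norm{\bu}_\infty$ because $\W$ is stochastic.

(b) Write $U_h$ for the map $U$ at bandwidth $h$. By (a), it takes values in the cube $[-C_0,C_0]^n$ for every $h$. The guide enters only through $\bv/h$, so $U_h(\bv)=U_1(\bv/h)$. For $h\geqslant1$, the Lipschitz constant of $U_h$ on the cube is thus at most $1/h$ times that of $U_1$. For large $h$, the contraction mapping theorem applies.

(c) We follow the argument of \cite{chow}. For $\mu<1$, put
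\begin{equation*}
\Theta(\bv,\mu)=\big(\bv-\mu U(\bv)\big)/(1-\mu),
\end{equation*}
so that \eqref{eq:homotopy} reads $\Theta(\bv,\mu)=\bv_0$. By Sard's theorem, almost every $\bv_0$ is a regular value of $\Theta$. Fix such a $\bv_0$. Since $\Theta(\cdot,0)$ is the identity, the solution set of \eqref{eq:homotopy} is a smooth one-dimensional manifold whose only boundary point is $(\bv_0,0)$. The component $\mathcal C$ through this point is therefore diffeomorphic to $[0,\infty)$. It is closed in $\R^n\times[0,1)$, so it eventually leaves every compact subset of that set. By (a) and \eqref{eq:homotopy}, $\bv$ is bounded on $\mathcal C$. Hence $\mu\to1$ along $\mathcal C$.

It remains to show that $\bv$ has a limit. A bounded semianalytic subset of Euclidean space has finitely many connected components, and each is semianalytic \cite[Sec.~2]{bierstone}. Since $U$ is analytic on $\R^n$, the solution set of \eqref{eq:homotopy} is such a set. So, for every pixel $s$ and every $c\in\R$, the set $\mathcal C\cap\{v_s>c\}$ has finitely many components. If $v_s$ had no limit along $\mathcal C$, a number $c$ strictly between its lower and upper limits would give infinitely many. Thus $\bv$ converges to some $\bv^*$. Letting $\mu\to1$ in \eqref{eq:homotopy} gives $\bv^*=U(\bv^*)$, which completes the proof.

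\end{document}
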